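# A linear time algorithm for the inverse 1-median problem on cycles and almost trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse 1-median problem, the nonnegative vertex weights of a graph with positive edge lengths have to be modified within given bounds, as cheaply as possible, so that a given vertex $v_0$ becomes a 1-median. For a cycle with $n+1$ vertices and uniform cost, Burkard, Pleschiutschnig and Zhang solved this problem in $O(n^2)$ time. We give a deterministic $O(n)$ algorithm, which is optimal. More generally, linear time suffices on every connected graph in which the blocks containing $v_0$ have bounded cyclomatic number, provided that the cost coefficients are positive and take a bounded number of distinct values. This class of graphs includes all cacti. The dense constraint matrix is replaced by a sequence of linear length, which is then shortened by prune-and-search.

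**Keywords:** Location problem, 1-median, inverse optimization, cactus, prune-and-search

**AMS-classification:** 90B80, 90C27, 90C05, 68Q25

## 1 Introduction and problem statement

An *inverse optimization problem* asks for the cheapest modification of the data under which a given feasible solution is optimal. Heuberger [11] surveys the early work in this area. In 2004, Burkard, Pleschiutschnig and Zhang [3] solved the inverse 1-median problem with variable vertex weights on trees in $O(n\log n)$ time. Galavii [7] reduced this bound to $O(n)$. Nguyen [13] gave an $O(n\log n)$ algorithm for block graphs with equal edge lengths within each block.

On a cycle, the median objective function may have many local minima, so it is not enough to compare the given vertex with its neighbours. In 2008, Burkard, Pleschiutschnig and Zhang [4] showed that for uniform cost the problem reduces to a linear program with two variables and $O(n^2)$ constraints. This gives an $O(n^2)$ algorithm, and we know of no later improvement. A strongly polynomial bound for general linear programming was recently announced in [14], but its degree is much higher. Moreover, the natural constraint matrix has $\Theta(n^2)$ entries, so a subquadratic method must avoid writing it down.

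We study the problem in the following form. Let $G=(V,E)$ be a connected simple graph with $n+1$ vertices and positive edge lengths, and let $d(u,v)$ be the shortest path distance. Every vertex $v$ has a weight $w_v$ and finite bounds with $0\le \underline w_v\le w_v\le\overline w_v$. A *1-median* for the weights $w$ is a vertex minimizing

$$f_w(u):=\sum_{v\in V}w_v\,d(u,v).$$

Raising $w_v$ by one unit costs $c_v^+>0$, and lowering it by one unit costs $c_v^->0$. The cost is *uniform* if all these coefficients are equal. Let $v_0$ be the vertex which is to become a 1-median, and put $\alpha(u,v):=d(u,v)-d(v_0,v)$. The *inverse 1-median problem* is the linear program

$$
\begin{aligned}
\text{minimize}\quad&\sum_{v\in V}(c_v^+p_v+c_v^-q_v)\\
\text{s. t.}\quad&\sum_{v\in V}\alpha(u,v)(w_v+p_v-q_v)\ge0,&&u\in V,\\
&0\le p_v\le\overline w_v-w_v,\quad 0\le q_v\le w_v-\underline w_v,&&v\in V.
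\end{aligned}\tag{1}
$$

Solving it means finding an optimal solution or reporting infeasibility. As in [4], arithmetic operations and comparisons take unit time.

A *block* of $G$ is a bridge or a maximal 2-connected subgraph. A block with $\nu$ vertices and $e$ edges has *cyclomatic number* $e-\nu+1$. Graphs in which all blocks have bounded cyclomatic number are known as *almost trees*, see [9]. Cycles and cacti satisfy this condition with the bound 1. Throughout the paper, $r\ge 1$ and $k\ge1$ are fixed integers, and we assume:

- **(A)** Every block containing $v_0$ has cyclomatic number at most $r$.
- **(B)** The coefficients $c_v^+,c_v^-$ take at most $k$ distinct values.

Under these assumptions we solve (1) in $O(|V|+|E|)$ time (Theorem 4.3). The problem of [4] is a special case with $r=k=1$.

In Section 2 we reduce the problem to one block and show that its variables fall into a bounded number of classes, each of which can be filled greedily. This extends the column monotonicity found in [4] from cycles to the present setting. Section 3 contains the main new step. All constraints together are expressed by the largest partial sum of $O(n)$ functions, each of constant size. In Section 4 we minimize this expression in linear time by Megiddo's multidimensional search [12]. The idea of simplifying the evaluation of a parametric function while the search proceeds is borrowed from Fernández-Baca and Slutzki [6] and Agarwala and Fernández-Baca [1], who use it on graphs of bounded tree-width. We prove the version needed here. Section 5 gives an example.

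## 2 Properties of the Linear Program

We first discard the constraints outside a single block. The localization of a median by comparing weights goes back to Goldman [8] and Chen et al. [5]. For $U\subseteq V$ we write $w(U):=\sum_{v\in U}w_v$.

**Lemma 2.1** *Let $\tilde w\ge0$, $u,a\in V$ and $U\subseteq V$. If every path from $u$ to a vertex of $U$ contains $a$, then*

$$f_{\tilde w}(u)-f_{\tilde w}(a)\ge d(u,a)\big(\tilde w(U)-\tilde w(V\setminus U)\big).$$

**Proof.** The difference $d(u,v)-d(a,v)$ equals $d(u,a)$ for $v\in U$. For all other $v$ it is at least $-d(u,a)$. ■

If no component of $G-v_0$ has weight greater than $w(V)/2$, then Lemma 2.1 with $a=v_0$ shows that $v_0$ is already a 1-median. So let $C$ be the vertex set of the component with $w(C)>w(V)/2$. All edges between $v_0$ and $C$ lie in one block $B$, and $V(B)\setminus\{v_0\}\subseteq C$.

Every vertex $v$ has a *gate* $\pi(v)\in V(B)$, the vertex at which all paths from $v$ first meet $B$. We have $\pi(v)=v_0$ exactly if $v\notin C$. The objects $C$, $B$ and $\pi$ are found by depth-first search in $O(|V|+|E|)$ time.

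**Proposition 2.2** *Let $(1_B)$ arise from (1) by deleting the constraints with $u\notin V(B)$. If $(1_B)$ is infeasible, so is (1). Every optimal solution of $(1_B)$ is optimal for (1).*

**Proof.** The first claim is clear. Let $(p,q)$ be optimal for $(1_B)$, and put $\tilde w:=w+p-q$ and $f:=f_{\tilde w}$. We have to show $f(u)\ge f(v_0)$ for $u\notin V(B)$.

*Case 1: $u\in C$.* Let $a:=\pi(u)\ne v_0$ and $U:=\pi^{-1}(a)$. By the constraint for $a$ and Lemma 2.1,

$$0\ge f(v_0)-f(a)\ge d(v_0,a)\big(\tilde w(U)-\tilde w(V\setminus U)\big).$$

Hence $\tilde w(V\setminus U)\ge\tilde w(U)$. Applying Lemma 2.1 to $u$, $a$ and $V\setminus U$ gives $f(u)\ge f(a)\ge f(v_0)$.

*Case 2: $u\notin C$.* By Lemma 2.1 it suffices to show $\tilde w(C)\ge\tilde w(V\setminus C)$. If $(p,q)=0$, this holds by the choice of $C$. Otherwise the constraint of some $u'\in V(B)\setminus\{v_0\}$ is tight, for if none were, $(1-\varepsilon)(p,q)$ would be feasible and cheaper for small $\varepsilon>0$. Then

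$$0=f(u')-f(v_0)\ge d(u',v_0)\big(\tilde w(V\setminus C)-\tilde w(C)\big),$$

as required. ■

For $u\in V(B)$ we have $\alpha(u,v)=\alpha(u,\pi(v))$. Thus, in $(1_B)$, every weight may be moved to its gate.

Distances between vertices of $B$ are attained within $B$, and those from any one source can be computed in $O(n)$ time. Indeed, by (A), suppressing all vertices of degree 2 in $B$ other than the source leaves a multigraph of bounded size. We compute the distances there. The distance to a suppressed vertex is then the smaller of the two values obtained via the ends of its path.

Let $T$ be a shortest path tree of $B$ with root $v_0$. We call a vertex of $T$ a *terminal* if it is the root, has no child, has at least two children, or is an end of an edge of $B$ outside $T$. At most $r$ edges of $B$ lie outside $T$. Unless $B$ is a single edge, every childless vertex is an end of one of them. Hence at most $2r-1$ vertices have two or more children, and there are at most $4r$ terminals.

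The terminals cut $T$ into fewer than $4r$ paths, which we call *legs*. Every leg is part of a shortest path starting at $v_0$, and its inner vertices have degree 2 in $B$. A vertex $y\ne v_0$ of $B$ *belongs* to the leg containing the edge from $y$ to its parent. The root belongs to one arbitrarily chosen leg starting at it.

**Proposition 2.3** *Let $y_1,\dots,y_h$ be the vertices belonging to a leg, in order of increasing distance from $v_0$. Then*

$$\alpha(u,y_1)\ge\alpha(u,y_2)\ge\dots\ge\alpha(u,y_h)\quad\text{for all }u\in V(B).$$

**Proof.** We have $d(v_0,y_{j+1})=d(v_0,y_j)+d(y_j,y_{j+1})$, whereas $d(u,y_{j+1})\le d(u,y_j)+d(y_j,y_{j+1})$. ■

Two variables $p_v,p_{v'}$ are put into the same *class* if they have the same cost coefficient and their gates belong to the same leg. The variables $q_v$ are divided into classes in the same way. By (B), the number $m$ of classes is less than $8kr$. Let $c_i$ be the cost coefficient of class $i$, let $\bar z_i$ be the sum of the upper bounds of its variables, and put

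$$Z:=[0,\bar z_1]\times\dots\times[0,\bar z_m].$$

The *standard solution* for $z\in Z$ distributes the amount $z_i$ over class $i$ by raising one variable after another to its upper bound. A $p$-class is filled in order of increasing distance of the gates from $v_0$, and a $q$-class in order of decreasing distance. Ties are broken in a fixed way. The cost of this solution is $c^Tz$. We denote the resulting weights by $w(z)$. They satisfy $w(z)\ge\underline w\ge0$.

**Proposition 2.4** *Among all $(p,q)$ which satisfy the bounds in (1) and have class sums $z$, the standard solution maximizes the left-hand sides of all constraints of $(1_B)$ simultaneously.*

**Proof.** Fix $u\in V(B)$. The coefficient of $p_v$ is $\alpha(u,\pi(v))$, and that of $q_v$ is $-\alpha(u,\pi(v))$. By Proposition 2.3, every class is filled in order of nonincreasing coefficients. This maximizes its contribution for the given sum $z_i$. ■

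## 3 Reformulation as a Program in a Fixed Number of Variables

For $z\in Z$ we define

$$F_u(z):=f_{w(z)}(u)-f_{w(z)}(v_0),\qquad \Gamma(z):=\max_{u\in V(B)}\big(-F_u(z)\big).$$

Since $F_{v_0}=0$, we have $\Gamma\ge0$. We consider the problem

$$\text{lexicographically minimize}\quad\big(\Gamma(z),\,c^Tz,\,z_1,\dots,z_m\big)\quad\text{s. t.}\quad z\in Z.\tag{2}$$

**Lemma 3.1** *The function $\Gamma$ is convex on $Z$. Let $z^*$ solve (2). If $\Gamma(z^*)>0$, then (1) is infeasible. Otherwise the standard solution for $z^*$ is optimal for (1).*

**Proof.** A convex combination of the standard solutions for $z$ and $z'$ satisfies the bounds, and its class sums are the same combination of $z$ and $z'$. By Proposition 2.4, every $F_u$ is therefore concave, and $\Gamma$ is convex.

Again by Proposition 2.4, $(1_B)$ has a feasible solution with class sums $z$ if and only if $\Gamma(z)=0$. In that case the standard solution is feasible. All solutions with class sums $z$ cost $c^Tz$, so the remaining claims follow from Proposition 2.2. ■

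Each of the functions $F_u$ may have $\Theta(n)$ linear pieces. We avoid listing them by using the following representation of $\Gamma$.

A *term of width $\kappa$* is an expression $A_0\pm|A_1|\pm\dots\pm|A_\kappa|$, where $A_0,\dots,A_\kappa$ are affine functions of $z$, possibly zero. A *chain* of width $\kappa$ is a sequence of *links* $(S_1,P_1),\dots,(S_N,P_N)$ whose entries are terms of width $\kappa$. The *value* of the chain is the function

$$\max_{1\le j\le N}R_j,\qquad\text{where } R_j:=S_1+\dots+S_{j-1}+P_j.$$

For $y\in V(B)$, let $\omega_y(z):=\sum_{v:\pi(v)=y}w_v(z)\ge0$. If $y_1,\dots,y_h$ are the vertices belonging to a leg $L$, ordered as in Proposition 2.3, we define the *balances*

$$\beta_{L,j}(z):=\sum_{l\le j}\omega_{y_l}(z)-\sum_{l>j}\omega_{y_l}(z),\qquad j=0,\dots,h.$$

For a $p$-class $i$ of $L$, let $X_{ij}$ be the sum of the upper bounds of its variables with gates in $\{y_1,\dots,y_j\}$. For a $q$-class $i$ of $L$, let $X_{ij}$ be the corresponding sum for the gates in $\{y_{j+1},\dots,y_h\}$.

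**Lemma 3.2** *For all $z\in Z$,*

$$\beta_{L,j}(z)=\beta_{L,j}(0)+\sum_{i\text{ class of }L}\big(X_{ij}-|z_i-X_{ij}|\big).\tag{3}$$

*All these expressions can be computed in $O(n)$ time.*

**Proof.** In both kinds of classes, the variables counted in $X_{ij}$ are filled first. They receive the total amount $\min(z_i,X_{ij})$, and each unit of it raises the balance by one. Each remaining unit lowers the balance by one. So class $i$ contributes

$$2\min(z_i,X_{ij})-z_i=X_{ij}-|z_i-X_{ij}|.$$

The numbers $\beta_{L,j}(0)$ and $X_{ij}$ are obtained as running sums along the legs. ■

Next we move a point continuously along a leg $L$, as is customary in median algorithms for cycles (see, e.g., Burkard and Krarup [2]). Let $L$ have length $\lambda$ and ends $a,b$, where $a$ is closer to $v_0$. For $0\le t\le\lambda$, let $x(t)$ be the point of $L$ at distance $t$ from $a$.

If $y$ belongs to $L$, then, as $L$ is a shortest path,

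$$d(x(t),y)=|t-t_y|,\qquad t_y:=d(a,y).\tag{4}$$

Any other vertex $y$ of $B$ is not an inner vertex of $L$, so it is reached via $a$ or $b$:

$$d(x(t),y)=\min\{t+d(a,y),\ \lambda-t+d(b,y)\},\qquad t_y:=\tfrac12\big(\lambda+d(b,y)-d(a,y)\big).\tag{5}$$

In both cases $t_y\in[0,\lambda]$. The slope of $d(x(t),y)$ changes only at $t_y$, from $-1$ to $+1$ in (4) and from $+1$ to $-1$ in (5). We call $t_y$ the *turning point* of $y$ on $L$.

**Lemma 3.3** *Let $L$ and $L'$ be legs, and let $y_1,\dots,y_h$ be the vertices belonging to $L'$ in their order along $L'$. Then their turning points on $L$ form a monotone sequence.*

**Proof.** For $L'=L$ this is immediate from (4). Let $L'\ne L$ have ends $a',b'$ and length $\lambda'$, and let $y$ lie on $L'$ at distance $s$ from $a'$. Since $a$ is not an inner vertex of $L'$,

$$d(a,y)=\min\{d(a,a')+s,\ d(a,b')+\lambda'-s\}.$$

As a function of $s$, the right-hand side has slope $+1$ up to some point and slope $-1$ afterwards. The same holds for $d(b,y)$. The difference of two such functions has slope $0$ except between their two breakpoints, where its slope is constant. Hence the difference is monotone, and by (5) so is $t_y$. ■

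**Proposition 3.4** *A chain of width $m$ with $O(n)$ links, whose value equals $\Gamma$ on $Z$, can be constructed in $O(n)$ time.*

**Proof.** For a point $x$ of $T$, put

$$\varphi_z(x):=\sum_{y\in V(B)}\omega_y(z)\,d(x,y).$$

Then $F_u(z)=\varphi_z(u)-\varphi_z(v_0)$ for $u\in V(B)$.

Fix a leg $L$. We compute all turning points on $L$ from the distances to its two ends. By Lemma 3.3 they form fewer than $4r$ monotone lists, so they can be sorted by merging in $O(n)$ time. They cut $L$ into at most $n+2$ *steps*, and every vertex of $L$ is an end of a step.

Within one step, each function $d(x(t),y)$ has constant slope $+1$ or $-1$. By Lemma 3.3, the vertices with slope $+1$ form an initial or a final segment of the vertices belonging to any leg $L'$. Consequently, within this step,

$$\frac{d}{dt}\varphi_z(x(t))=\sum_{L'}\pm\beta_{L',j(L')}(z),\tag{6}$$

where the signs and the indices $j(L')$ do not depend on $z$. The sign for $L'$ is determined by the direction of its list and by whether $L'=L$. The index $j(L')$ is given by the current position in that list during the merge. By Lemma 3.2, the change of $\varphi_z$ over one step is thus a term of width $m$, and it can be written down in constant time.

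Now traverse $T$ depth-first from $v_0$, passing every leg once in each direction. Let $x_0=v_0,x_1,\dots,x_N=v_0$ be the ends of the steps in the order of this walk. Then $N\le 8r(n+2)$. We set

$$S_j(z):=\varphi_z(x_{j-1})-\varphi_z(x_j),\qquad P_j:=0.$$

The sums telescope to $R_j(z)=\varphi_z(v_0)-\varphi_z(x_{j-1})$.

All vertices of $B$ occur among $x_0,\dots,x_{N-1}$. The other points of the walk do not affect the maximum, by Hakimi's argument [10]: the functions (4) and (5) are concave on every edge and $\omega(z)\ge0$, so $\varphi_z$ attains its minimum over an edge at one of the ends. Hence $\max_jR_j=\Gamma$ on $Z$. ■

## 4 Prune-and-Search Solution Method

To allow induction on the dimension, we embed (2) in a slightly more general problem. An instance of the *chain problem* in $\mathbb R^m$ consists of

- a bounded, possibly empty, polyhedron $K\subseteq\mathbb R^m$ given by $\mu\ge1$ inequalities,
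- a chain of bounded width $\kappa\ge1$ with $N$ links, whose value $\Gamma$ is convex on $K$,
- an injective affine map $\Theta$ on $\mathbb R^m$ with a bounded number of components.

The task is to report that $K$ is empty or to find the lexicographic minimizer $z^*$ of $\Psi:=(\Gamma,\Theta)$ on $K$. For $K\neq\emptyset$, this point exists by compactness and is unique because $\Theta$ is injective. Neither the individual terms nor the function $\Gamma$ outside $K$ need be convex.

All comparisons between values of $\Psi$ are lexicographic. Since $\Gamma$ is convex on $K$ and $\Theta$ is affine,

$$\Psi(tz+(1-t)z')\le t\Psi(z)+(1-t)\Psi(z')\qquad\text{for }z,z'\in K,\ 0\le t\le1.\tag{7}$$

If we restrict an instance to a hyperplane by eliminating one coordinate, we obtain a chain problem in $\mathbb R^{m-1}$ of the same width.

We use two results of Megiddo [12], which hold for every fixed $m$.

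- **(M1)** A linear program with $m$ variables and $\mu$ constraints can be solved in $O(\mu)$ time.
- **(M2)** Suppose that an oracle tells, for any hyperplane in $\mathbb R^m$, whether an unknown point lies on it and, if not, on which side it lies. Given $h$ hyperplanes, a deterministic procedure finds the position of the point relative to a fixed positive fraction of them, using $O(1)$ oracle calls and $O(h)$ additional time.

By repeating (M2) a bounded number of times, we can leave at most $\varepsilon h$ hyperplanes undecided, for any fixed $\varepsilon>0$. The following lemma provides the oracle.

**Lemma 4.1** *Let $m\ge1$, $K\ne\emptyset$, and let $A$ be a nonconstant affine function. We can either find $z^*$, or establish that $A(z^*)\neq0$ and determine its sign. This takes $O(N+\mu)$ time plus the solution of at most $2m+1$ chain problems in $\mathbb R^{m-1}$, each with $N$ links and at most $\mu+2m$ inequalities.*

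**Proof.** Solve the problem restricted to $H:=\{z:A(z)=0\}$. If $K\cap H$ is empty, then $A$ has the same nonzero sign throughout $K$, and we evaluate it at a point of $K$ found by (M1).

Otherwise let $z^0$ be the minimizer on $K\cap H$. Let $\gamma$ be the smallest positive number among

- the number 1,
- the numbers $|A'(z^0)|$, where $A'$ occurs inside an absolute value in the chain,
- the slacks of the inequalities of $K$ at $z^0$,
- the differences $\Gamma(z^0)-R_j(z^0)$.

Let $\Lambda$ be 1 plus the sum of the absolute values of all coefficients of variables in the chain and in the inequalities of $K$. Both numbers can be computed in $O(N+\mu)$ time. Consider the cube

$$Q:=\{z:\|z-z^0\|_\infty\le\gamma/(3\Lambda)\}.$$

On $Q$, every function $A'$, every slack and every $R_j$ differs from its value at $z^0$ by at most $\gamma/3$. Let $\sigma$ be a segment from $z^0$ to a boundary point of $Q$. We claim:

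(i) $\Psi$ is affine on $\sigma$.

(ii) Either $\sigma\subseteq K$ or $\sigma\cap K=\{z^0\}$.

For (i), note that every $A'$ either vanishes at $z^0$ or keeps its sign on $Q$. So every $R_j$ is affine on $\sigma$. On $Q$, the maximum $\Gamma$ is attained only by functions $R_j$ with $R_j(z^0)=\Gamma(z^0)$. These agree at the endpoint $z^0$, so their maximum is affine on $\sigma$ as well. Claim (ii) holds because only inequalities which are tight at $z^0$ can be violated in $Q$.

If $z^*\ne z^0$, then $K$ contains a boundary point $z^1$ of $Q$ with $\Psi(z^1)<\Psi(z^0)$. For $z^*\notin Q$, this follows from (7) applied to the segment $[z^0,z^*]$. For $z^*\in Q$, extend that segment to the boundary of $Q$ and use (i) and (ii).

We now solve the chain problem on the intersection of $K$ with each of the $2m$ facets of $Q$. If none of these problems yields a point better than $z^0$, then $z^*=z^0$. If a better point $z^1$ is found, then by (7) all points of $[z^1,z^*]$ are better than $z^0$. This segment lies in $K$, so it cannot meet $H$. Hence $A(z^*)$ is nonzero and has the sign of $A(z^1)$. ■

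**Proposition 4.2** *For fixed $m$, the chain problem can be solved in $O(N+\mu\sqrt N)$ time.*

**Proof.** We use induction on $m$. For $m=0$ there is only one point to check. Let $m\ge1$. By (M1) we may assume $K\ne\emptyset$.

We use Lemma 4.1 as the oracle for the unknown point $z^*$, and we stop if it returns $z^*$. Otherwise each answer is an open halfspace containing $z^*$, and we add its closure to the inequalities of $K$. This does not change $z^*$.

Suppose that (M2) derives the sign of an affine function from some answers. This sign is correct at every point which would have produced the same answers, that is, on the intersection of the open halfspaces. Since this intersection is nonempty, the corresponding weak inequality holds on the intersection of the closed halfspaces, and hence on the new $K$. We then call the function *resolved*. Constant functions are resolved without any oracle call.

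As long as $N\ge2$, we perform the following round. Group the links into $N':=\lfloor N/2\rfloor\ge N/3$ disjoint pairs of neighbours $(S,P),(S',P')$.

*Step 1.* At most $4\kappa N'$ affine functions occur inside absolute values in these pairs. Using (M2), resolve all but at most $N'/2$ of them. In at least $N'/2$ pairs, all four terms now agree on $K$ with known affine functions. Replace these terms by those functions.

*Step 2.* For each of these pairs, form the affine function $P-S-P'$. Using (M2), resolve at least half of these functions. For every pair so resolved, replace the two links by the single link

$$\big(S+S',\ \max(P,\,S+P')\big).$$

Its second entry is a known affine function on $K$.

Neither step changes the value of the chain on the new $K$. So we again have a chain problem of width $\kappa$ with the same solution $z^*$. The round makes $O(1)$ oracle calls, adds $O(1)$ inequalities and removes at least $N'/4\ge N/12$ links.

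When one link is left, we resolve the at most $\kappa$ functions inside the absolute values of $P_1$ by direct oracle calls. Then $\Psi$ is affine on $K$, and a bounded number of applications of (M1) finds its lexicographic minimizer.

Let $N$ and $\mu$ now denote the initial values. After $i$ rounds there are $N_i\le(11/12)^iN$ links and $\mu+O(i)$ inequalities. By Lemma 4.1 and the induction hypothesis, the next round, or the final step, takes $O(N_i+(\mu+i)\sqrt{N_i})$ time. The total time is therefore at most a constant multiple of

$$\sum_{i\ge0}\Big((11/12)^iN+(\mu+i)(11/12)^{i/2}\sqrt N\Big)=O(N+\mu\sqrt N).\qquad■$$

We can now assemble the algorithm. In $O(|V|+|E|)$ time we either find that $v_0$ is already a 1-median or determine $B$, the gates, the legs and the classes. By Lemma 3.1 and Proposition 3.4, problem (2) is a chain problem with $m<8kr$, $K=Z$, $\mu=2m$, $\Theta(z)=(c^Tz,z)$ and $N=O(n)$, and this instance is built in $O(n)$ time. Proposition 4.2 yields $z^*$ in $O(n)$ time. Finally we evaluate $\Gamma(z^*)$ and, according to Lemma 3.1, report infeasibility or write down the standard solution. This proves our main result.

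**Theorem 4.3** *Let $r$ and $k$ be fixed. Consider a connected graph with positive edge lengths and nonnegative weights and weight bounds. Suppose that every block containing $v_0$ has cyclomatic number at most $r$, and that the cost coefficients are positive and take at most $k$ distinct values. Then the inverse 1-median problem can be solved deterministically in $O(|V|+|E|)$ time.*

**Corollary 4.4** *On cycles and on cacti with uniform cost, the inverse 1-median problem (1) can be solved in $O(n)$ time. Every deterministic algorithm needs $\Omega(n)$ time in the worst case, even on cycles.*

**Proof.** A cactus has $O(n)$ edges, so the upper bound is the case $r=k=1$ of Theorem 4.3.

For the lower bound, take a cycle with unit lengths, unit weights and bounds $[0,2]$. Every vertex is a 1-median, so $(p,q)=0$ is the only optimal solution. If the weight of a single vertex $v\ne v_0$ is changed to 2, then $v$ is the only 1-median and $(p,q)=0$ is infeasible. So a correct algorithm has to read all these $n$ weights. ■

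## 5 An Example

We illustrate the reformulation with the cycle $v_0,\dots,v_8$ from [4, Section 6], which has unit costs. In the table, $l_j$ is the length of the edge from $v_j$ to the next vertex.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $l_j$ | 7 | 5 | 1 | 2 | 5 | 6 | 1 | 8 | 3 |
| $w_j$ | 1 | 2 | 8 | 11 | 7 | 12 | 14 | 9 | 3 |
| $\underline w_j$ | 0 | 0 | 0 | 7 | 7 | 7 | 7 | 4 | 0 |
| $\overline w_j$ | 10 | 5 | 10 | 15 | 10 | 15 | 15 | 10 | 10 |

The shortest path tree omits the edge $[v_4,v_5]$. Its legs are $L_1=(v_0,v_1,v_2,v_3,v_4)$ and $L_2=(v_0,v_8,v_7,v_6,v_5)$, and we let $v_0$ belong to $L_1$. The four classes, each listed in the order in which it is filled, are

$$(p_0,p_1,p_2,p_3,p_4),\quad(q_4,q_3,q_2,q_1,q_0),\quad(p_8,p_7,p_6,p_5),\quad(q_5,q_6,q_7,q_8).$$

On $L_1$, the turning points of $v_0,\dots,v_4$ are $0,7,12,13,15$, and those of $v_8,v_7,v_6,v_5$ are $15,8,7,1$. Merging the two lists gives six steps. In the step from $t=8$ to $t=12$, the moving point recedes from $v_0,v_1,v_8$ and approaches all other vertices. So the slope (6) is the sum of

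$$\beta_{L_1,2}(z)=1-|z_1-12|-|z_2-12|\quad\text{and}\quad\beta_{L_2,1}(z)=-8-|z_3-7|-|z_4-17|.$$

This step contributes the link $(S,0)$ with

$$S(z)=4\big(7+|z_1-12|+|z_2-12|+|z_3-7|+|z_4-17|\big).$$

At $z=(12,\frac{585}{56},7,\frac{913}{56})$, the values $F_{v_1}(z),\dots,F_{v_8}(z)$ are

$$43,\ \tfrac{43}{7},\ 0,\ \tfrac{110}{7},\ 25,\ \tfrac17,\ 0,\ \tfrac{39}{7}.$$

Thus $\Gamma(z)=0$, and the cost is $45.75$. To confirm optimality, add the constraints for $v_3$ and $v_7$ in (1):

$$(24,10,-8,-12,-16,-22,-10,-8,18)\cdot(p-q)\ge686.$$

The variables with a coefficient greater than 8 have a total upper bound of 35, and at their upper bounds they contribute 600. The remaining 86 require at least $86/8=10.75$ further units. Hence $45.75$ is optimal, in agreement with [4].

## 6 Conclusions

The inverse 1-median problem on a cycle with uniform cost has linear complexity. The upper bound rests on two monotonicity properties of the legs of a shortest path tree. The first reduces the number of variables to a constant, and the second lets us describe all constraints by one chain of linear length. Both properties remain available when the blocks at $v_0$ have bounded cyclomatic number and there are boundedly many distinct cost coefficients.

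The constant hidden in Theorem 4.3 grows very fast with $k$ and $r$, and we make no claim about practical speed. If the number of distinct cost coefficients is unbounded, then so is the number of classes, and our method gives no linear bound. Whether that case can be solved in linear time on a cycle is left open.
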